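\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{\LARGE \bf The Emergence of Hubs in Strategically Formed Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game in which each of $m$ players builds one layer of a network on $n$ nodes, and is rewarded for short paths between the pairs that no rival joins directly. Hub-and-spoke equilibria of this game were known to exist. We show that hubs are unavoidable, provided that benefits strictly decrease over the first three distances, an edge costs more than the gain from shortening one two-hop path, and $n/m$ exceeds a constant determined by the costs and benefits. From every initial state, after logarithmically many rounds of best responses, each mover has its own hub, joined to every node other than its rivals' hubs. This yields an exact description of all pure Nash equilibria in terms of the same game on $m$ nodes. We also settle the question of convergence for a fixed set of two or more such players whose edges cost less than the benefit of a direct link. For large $n$, the dynamics reach an equilibrium in one round from almost every initial state, but from some initial states two hubs move forever. Finally, for players who prefer buying an edge to using a path of three or more hops, we locate the sharp threshold in the number of players at which equilibria of bounded degree appear.
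\end{abstract}

\section{Introduction}

Airline, postal and communication networks route much of their traffic through a few central nodes, and the theory of strategic network formation has long sought to explain why. For a single designer the explanation is classical: the star is the efficient network for a wide range of distance-based utilities \cite{JW}, and economies of density lead a monopoly airline to hub-and-spoke networks \cite{HPT95}. Stars also arise when the nodes themselves buy the edges \cite{BG,Fabrikant}.

Many such systems, however, are built by several competing designers on a common set of nodes. Moradi Shahrivar and Sundaram \cite{MS} modeled this as a multi-layer network formation game, in which each player designs one layer so as to give short paths to the pairs that are not adjacent in any other layer. They proved that computing a best response is NP-hard, and constructed hub-and-spoke equilibria for games without low-cost players. Their construction shows that hubs are consistent with competition. It leaves open whether there are other equilibria, and whether the players would ever arrive at hubs. The authors reported that sequential best responses converged to their equilibria in simulations, and asked for a proof of convergence and for an analysis of Stackelberg play.

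Here, we show that hubs are forced in this game. We assume throughout that benefits strictly decrease over the first three distances, and that an edge costs more than the gain from shortening one two-hop path. The players may otherwise differ arbitrarily. Our main result applies whenever the number of nodes $n$ is at least a constant multiple of the number of players $m$, with an explicit constant depending on the costs and benefits. From any initial state, after logarithmically many rounds, every layer that is chosen has its own hub, adjacent to all nodes other than the rivals' hubs. We deduce that the pure Nash equilibria are exactly the profiles made of $m$ stars with distinct centers and common leaves, together with an equilibrium of the same game on the $m$ centers.

The question of convergence has a two-sided answer. For a fixed set of medium-cost players and large $n$, almost every initial state leads in one round to precisely the equilibrium of \cite{MS}. Yet already for two identical players, there are initial states from which no sequence of best responses reaches any equilibrium. For a fixed set of players and large $n$, we also show that Stackelberg play produces hubs.

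We then ask how many competitors are needed to eliminate hubs. A single number $\kappa_i>1$, computed from the cost and benefits of player $i$, determines the answer. For bounded parameters and large $n$, if $\sum_i\kappa_i\le(1/2-\epsilon)n$, then every equilibrium layer serves almost all of its pairs through a bounded number of nodes. If $\sum_i\kappa_i\ge(1/2+\epsilon)n$, and the players prefer buying an edge to using a path of three or more hops, then there is an equilibrium in which all service is direct and all degrees are bounded.

\section{Definitions}

Unless stated otherwise, graphs are simple and undirected, with a common node set $N$ of size $n$. We identify a graph with its edge set, so $|H|$ is the number of edges of $H$. We write $\deg_H(x)$ for degree, $d_H(x,y)$ for distance (infinite between components), and $H[S]$ for the subgraph induced by $S$. An edge \emph{avoids} a node if it is not incident to it. The girth of a graph is the length of its shortest cycle. A \emph{spanning star} consists of all edges at one node, and a \emph{hub} is a node of degree at least $3n/4$.

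\section{The Multi-Layer Network Formation Game}
\label{sec:game}

There are $m$ players $P_1,\dots,P_m$. Player $P_i$ has an edge cost $c_i>0$ and a nonincreasing benefit function $b_i:\{1,2,\dots,\infty\}\to\mathbb{R}_{\ge0}$ with $b_i(\infty)=0$. It chooses a graph $G_i$ on $N$, called its layer. When discussing $P_i$, we write $F=\bigcup_{j\ne i}G_j$ for the union of the rival layers. The complement $D$ of $F$ is the \emph{reference graph} of $P_i$. The utility of choosing $H$ is
\[
u_i(H|D)=\sum_{xy\in D}b_i(d_H(x,y))-c_i|H|.
\]
A maximizer is a \emph{best response} (BR) to $D$. A profile $(G_1,\dots,G_m)$ is a (pure) Nash equilibrium if every layer is a BR.

Player $P_i$ is \emph{medium-cost} if $b_i(1)-b_i(2)\le c_i\le b_i(1)$. Players with smaller and larger costs are low-cost and high-cost, respectively. A profile consists of \emph{nested stars} if, after renumbering the players, there are distinct nodes $h_1,\dots,h_m$ such that each $G_i$ consists of the edges from $h_i$ to $N\setminus\{h_1,\dots,h_i\}$. We will use the following facts.

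\begin{proposition}[{\cite[Lemmas 2, 6 and Propositions 2, 3, 6]{MS}}]\label{prop:known}\leavevmode
\begin{enumerate}
\item A node that is isolated in $D$ is isolated in every BR.
\item If $c_i<b_i(1)$, nodes connected in $D$ are connected in every BR.
\item If $c_i\le b_i(1)$, every forest is a BR to itself.
\item For a medium-cost player, a spanning star contained in $D$ is a BR.
\item If all players are medium-cost, nested stars form a Nash equilibrium.
\end{enumerate}
\end{proposition}

Some hypothesis is needed to force hubs. A low-cost player builds all of $D$, and a lone medium-cost player whose benefit is constant on finite distances from two onward is content with any spanning tree. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
Every player satisfies $b_i(1)>b_i(2)>b_i(3)$ and $c_i>b_i(1)-b_i(2)$.
\end{assumption}

Put $\gamma_i=c_i-b_i(1)+b_i(2)>0$ and
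\[
\kappa_i=\frac{c_i}{\gamma_i}>1,\qquad
\lambda_i=\frac{b_i(2)-b_i(3)}{\gamma_i}>0,\qquad
\nu_i=\frac{\kappa_i}{\lambda_i}=\frac{c_i}{b_i(2)-b_i(3)} .
\]
Let $\kappa=\max_i\kappa_i$ and $\nu=\max_i\nu_i$. Define $\ell_i(1)=\ell_i(2)=0$ and $\ell_i(d)=(b_i(2)-b_i(d))/\gamma_i$ for $3\le d\le\infty$. Then
\begin{equation}\label{eq:loss}
u_i(H|D)=b_i(2)|D|-\gamma_iL_i(H),\qquad
L_i(H)=|H\cap D|+\kappa_i|H\cap F|+\sum_{xy\in D}\ell_i(d_H(x,y)).
\end{equation}
Thus a BR minimizes the \emph{loss} $L_i$. An edge has \emph{price} $1$ if it lies in $D$, and price $\kappa_i$ if it lies in $F$. A pair of $D$ at distance at least three in $H$ is called \emph{far}, and incurs a \emph{penalty} of at least $\lambda_i$. We denote the number of far pairs by $f(H)$.

\section{Emergence of Hubs Under Best Response Dynamics}
\label{sec:main}

\begin{definition}
The \emph{best response dynamics} start from an arbitrary profile and proceed in rounds. In each round every player moves once, in an arbitrary order that may vary between rounds. The mover chooses a BR to the current rival layers. It chooses its present layer if that is a BR, and otherwise breaks ties arbitrarily.
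\end{definition}

Our main result holds under the condition
\begin{equation}\label{eq:size}
n\ge100(\kappa m+\nu).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:size} holds, and let
\[
T=\left\lceil\frac{\log(\kappa m)}{\log\big(n/(2\kappa m)\big)}\right\rceil .
\]
Consider any move of the best response dynamics in round $2T+5$ or later. The chosen layer $H$ and each current rival layer have exactly one hub. The hub of $H$ differs from the rivals' hubs and is adjacent to every remaining node. In particular, it has degree at least $n-m$. At most $\kappa(m-1)$ edges of $H$ avoid it.
\end{theorem}

\begin{remark}
We always have $T\le\lceil\log_{50}(\kappa m)\rceil$. If also $n\ge2\kappa^2m^2$, the conclusion holds from round seven. The degree $n-m$ is attained by nested stars. Section~\ref{sec:threshold} shows that the dependence of \eqref{eq:size} on $\kappa m$ is optimal up to the constant.
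\end{remark}

The proof rests on a few properties of a single best response, which we establish first.

\subsection{Best Responses to Sparse Rivals}

\begin{lemma}\label{lem:star}
Let $H$ be a BR of $P_i$, and let $t$ be the minimum degree of $F$. Then
\[
|H|+\lambda_if(H)\le L_i(H)\le n-1+(\kappa_i-1)t\le\kappa_i(n-1).
\]
\end{lemma}
\begin{IEEEproof}
The first inequality follows from \eqref{eq:loss}. For the second, compare $H$ with the spanning star centered at a node of degree $t$ in $F$. The third holds because $t\le n-1$.
\end{IEEEproof}

The next lemma is purely graph-theoretic.

\begin{lemma}\label{lem:graph}
Let $n\ge100$ and $0<\sigma\le n/50$. If $|H|\le1.1n$ and at most $\sigma n$ pairs of nodes are at distance more than two in $H$, then some node has degree at least $n-1-10\sigma$.
\end{lemma}
\begin{IEEEproof}
Call a node central if at most $10\sigma$ nodes are at distance more than two from it. At least $0.8n$ nodes are central. Let $y$ be a central node of least degree, so that $\deg_H(y)\le2.2/0.8<3$. The number of nodes at distance one or two from $y$ is at most the sum of the degrees of its neighbors. This sum is therefore at least $n-1-10\sigma\ge0.8n-1$.

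If $\deg_H(y)=2$, all central nodes have degree at least two, and
\[
2|H|\ge(0.8n-1)+2(0.8n-2)>2.2n,
\]
a contradiction. Hence $y$ has exactly one neighbor, which has the required degree.
\end{IEEEproof}

\begin{lemma}\label{lem:hub}
Suppose that \eqref{eq:size} holds and $|F|\le1.05mn$. Then every BR $H$ has exactly one hub $h$. If $X$ is the set of nodes other than $h$ that are not adjacent to $h$, then
\begin{enumerate}
\item $\deg_F(x)\ge3n/4$ for all $x\in X$, and $|X|\le3m$;
\item $\deg_F(h)\le6m$;
\item at most $\kappa|X|$ edges of $H$ avoid $h$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let the player be $P_i$. The minimum degree of $F$ is $t\le2.1m$, so Lemma~\ref{lem:star} gives
\[
|H|+\lambda_if(H)\le n-1+2.1\kappa m\le1.021n-1 .
\]
Since $1/\lambda_i\le\nu$, the number of pairs at distance more than two is at most
\[
|F|+f(H)\le1.05(m+\nu)n\le0.0105n^2.
\]
By Lemma~\ref{lem:graph}, some node $h$ has degree at least $0.895n-1$. At most $0.126n$ edges avoid $h$, so $h$ is the only hub.

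Let $x\in X$. A neighbor of $h$ within distance two of $x$ lies in the component of $x$ in $H-h$, so there are at most $0.126n$ such neighbors. For every other neighbor $w$ of $h$, the pair $xw$ is far or belongs to $F$. Adding the edge $xh$, at a price of at most $\kappa_i$, would remove the penalties of all these far pairs. Hence there are at most $\nu_i$ of them. As $1+\nu\le0.01n$,
\[
\deg_F(x)\ge0.895n-1-0.126n-\nu\ge3n/4 .
\]
It follows that $|X|\le2|F|/(3n/4)\le3m$.

Next, let $Q$ be the node set of the component of $h$ in $H$. A node $v$ with $\deg_F(v)=t$ is not in $X$, so it lies in $Q$. Replacing $H[Q]$ by the star on $Q$ centered at $v$ increases neither the number of edges nor any penalty. Since $\kappa_i>1$ and $H$ is optimal, $|H[Q]\cap F|\le t$. Thus $\deg_F(h)\le t+|X|\le6m$.

Finally, deleting the edges that avoid $h$ and joining $h$ to $X$ produces a spanning star, which has no far pairs. Comparing losses gives the third statement.
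\end{IEEEproof}

The set $X$ may still contain nodes that are nobody's hub, but whose edges have been bought by many rivals together. To eliminate them, we show that a rival's hub accounts for at most one edge to the bulk of the nodes. The proof extends the contraction used for isolated nodes in \cite{MS}.

\begin{lemma}\label{lem:stray}
Let $H$, $h$ and $X$ be as in Lemma~\ref{lem:hub}. Let $R$ and $Z$ be disjoint sets of nodes such that every node of $R$ is adjacent to $h$ in $H$, and every pair between $R$ and $Z$ belongs to $F$. Call an edge of $H$ \emph{stray} if it has an end in $R$ and avoids $h$. At each node of $Z$ that lies on a stray edge, mark one such edge. Then at most $\kappa|X\setminus Z|$ stray edges are unmarked.
\end{lemma}
\begin{IEEEproof}
Form $H'$ by deleting all stray edges, and joining $h$ to every node of $X\setminus Z$ and to every node of $X\cap Z$ that lay on a stray edge.

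No penalty increases. Indeed, let $xy\in D$. If both ends are equal or adjacent to $h$ in $H'$, the new penalty is zero. Otherwise one end lies in $Z$, and therefore neither end lies in $R$. The map that sends $R$ to $h$ and fixes all other nodes takes each edge of $H$ to an edge of $H'$ or to a single node. Hence $d_{H'}(x,y)\le d_H(x,y)$.

Suppose that $a$ stray edges are marked and $a'$ are unmarked. The marked edges lie in $F$, so the deleted edges have total price at least $\kappa_ia+a'$. The added edges have total price at most $\kappa_i(a+|X\setminus Z|)$. Optimality of $H$ gives $a'\le\kappa_i|X\setminus Z|$.
\end{IEEEproof}

\subsection{Proof of the Emergence of Hubs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=2\kappa m/n$, so that $\alpha\le1/50$ and $\alpha^T\le1/(\kappa m)$. A player moving in round $r\ge2$ faces layers chosen in rounds $r-1$ and $r$.

\emph{Step 1: the layers become sparse.} Let $a_rn$ be the largest number of edges in a layer chosen in round $r$. Lemma~\ref{lem:star} gives $a_1\le\kappa$. In round $r\ge2$, the minimum degree of $F$ is at most $2m\max\{a_{r-1},a_r\}$, so the same lemma gives
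\[
a_r\le1+\alpha\max\{a_{r-1},a_r\}.
\]
By induction, $a_r\le1/(1-\alpha)+\kappa\alpha^{r-1}$. This is less than $1.05$ for $r\ge T+2$. Therefore Lemma~\ref{lem:hub} applies to every move from round $T+3$ onward.

\emph{Step 2: few nodes are exceptional.} For $r\ge T+3$, let $M_r$ be the union of the sets $X\cup\{h\}$ over the $m$ moves of round $r$. Consider the union of the $2m$ layers chosen in rounds $r-1$ and $r$. It has at most $2.1mn$ edges, and every node of $M_r$ has degree at least $3n/4$ in it. Hence $|M_r|\le6m$.

For a move in round $r\ge T+4$, let $Z$ be the set of current rival hubs, and put $Y=X\setminus Z$. Nodes of $Z$ have degree at least $3n/4>6m$ in $F$, so the mover's hub is not in $Z$. Let $y_r$ be the largest value of $|Y|$ in round $r$, and put
\[
R_r=N\setminus(M_{r-1}\cup M_r).
\]
Every layer chosen in round $r-1$ or $r$ has its hub outside $R_r$ and adjacent to all of $R_r$. Thus Lemma~\ref{lem:stray} applies to the move with $R=R_r$, and at most $\kappa y_r$ stray edges are unmarked.

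\emph{Step 3: the sets $Y$ die out.} Fix a move in round $r\ge T+5$, and put $R^*=R_{r-1}\cap R_r$. This set omits at most $18m$ nodes and is disjoint from $Y$. By Lemma~\ref{lem:hub}, at least $|Y|(3n/4-18m)$ edges of $F$ join $Y$ to $R^*$.

Now consider a current rival layer, chosen in round $s\in\{r-1,r\}$. Its hub lies in neither $Y$ nor $R^*$. So all of its edges between $Y$ and $R^*$ were stray when it was chosen, and at most $\kappa y_s$ of them are unmarked. An edge is marked at a node outside $R_s$, so each marked edge between $Y$ and $R^*$ is marked at its end in $Y$. There are at most $|Y|$ of these. Summing over the rivals,
\[
|Y|(3n/4-18m)\le m|Y|+\kappa m\max\{y_{r-1},y_r\}.
\]
Since $3n/4-19m\ge n/2$, we get $y_r\le\alpha\max\{y_{r-1},y_r\}$, and hence $y_r\le\alpha y_{r-1}$.

As $y_{T+4}\le3m$, for $r\ge2T+5$ we have $y_r\le3m\alpha^{T+1}<1$. Thus $X\subseteq Z$ at every such move. The last claim of the theorem follows from the third part of Lemma~\ref{lem:hub}.
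\end{IEEEproof}

\subsection{Comparison to Other Results on Hubs}

Apart from \cite{MS}, the closest work is that of Hendricks, Piccione and Tan \cite{HPT99}. They consider two carriers that choose networks and compete for customers, and give conditions under which all equilibria are hub-and-spoke. Their payoffs differ from those used here. Theorem~\ref{thm:main} allows linearly many heterogeneous players, and also describes play away from equilibrium. For games in which the players are nodes, both convergence to stars \cite{BG} and best response cycles \cite{KL} are known.

The principle that a sparse graph of diameter two needs a node of high degree goes back to Erd\H{o}s, R\'enyi and S\'os \cite{ERS}. Lemma~\ref{lem:graph} is a version that tolerates exceptional pairs. Pach and Sur\'anyi \cite{PS} related such graphs to intersecting families of sets, an idea that we use in Appendix~\ref{app:conv}.

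\section{Characterization of the Nash Equilibria}
\label{sec:nash}

Theorem~\ref{thm:main} reduces the equilibrium problem to one whose size does not depend on $n$.

\begin{theorem}\label{thm:nash}
Suppose that \eqref{eq:size} holds. A profile is a Nash equilibrium if and only if there is a set $Z=\{h_1,\dots,h_m\}$ of $m$ distinct nodes such that
\begin{enumerate}
\item each $G_i$ consists of $G_i[Z]$ and all edges from $h_i$ to $N\setminus Z$;
\item $(G_1[Z],\dots,G_m[Z])$ is a Nash equilibrium for the same players on the node set $Z$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with two observations. Suppose that $h_1,\dots,h_m$ are distinct, and that each $G_j$ contains all edges from $h_j$ to $R=N\setminus Z$. Fix $P_i$, put $Q=R\cup\{h_i\}$, and let $L_i^Z$ be its loss in the game on $Z$ against the layers $G_j[Z]$, $j\ne i$. All pairs between $R$ and $Z\setminus\{h_i\}$ lie in $F$. So if $H$ is the union of a graph $J$ on $Z$ and a star spanning $Q$ with no edge in $F$, then
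\begin{equation}\label{eq:glue}
L_i(H)=|R|+L_i^Z(J).
\end{equation}
For an arbitrary $H$, let $H/Q$ be the graph on $Z$ obtained by contracting $Q$ to $h_i$. Contraction does not increase distances within $Z$. Each edge of $H/Q$ that is not in $H$ comes from an edge between $R$ and $Z\setminus\{h_i\}$, which has the highest price $\kappa_i$. Hence
\begin{equation}\label{eq:contract}
L_i(H)\ge|H[Q]|+(\kappa_i-1)|H[Q]\cap F|+L_i^Z(H/Q).
\end{equation}

Suppose that the two conditions hold. For player $P_i$ we have $|F|\le mn$. Nodes of $Q$ have degree less than $m$ in $F$, and all other nodes have degree at least $n-m$. By Lemma~\ref{lem:hub}, any BR $H$ has its hub in $Q$ and adjacent to the rest of $Q$. By \eqref{eq:contract}, the second condition and \eqref{eq:glue},
\[
L_i(H)\ge|R|+L_i^Z(H/Q)\ge|R|+L_i^Z(G_i[Z])=L_i(G_i).
\]
So the profile is an equilibrium.

Conversely, the dynamics started at an equilibrium never leave it. Theorem~\ref{thm:main} therefore provides distinct hubs $h_j$, each adjacent in $G_j$ to all of $R$. Apply Lemma~\ref{lem:stray} to $G_j$ with the sets $R$ and $Z\setminus\{h_j\}$. Every stray edge is marked. Thus no layer has an edge inside $R$, and each hub lies on at most one stray edge of each rival layer.

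Suppose that some layer has a stray edge, and let $h_i$ be its end in $Z$. This edge also lies in $G_i$, and it belongs to $F$ for player $P_i$. By \eqref{eq:contract}, $L_i(G_i)>|R|+L_i^Z(G_i/Q)$. Since $|R|\ge m$, some $v\in R$ has $vh_i\notin F$, so the star on $Q$ centered at $v$ has no edge in $F$. By \eqref{eq:glue}, its union with $G_i/Q$ has smaller loss than $G_i$, a contradiction.

Hence there are no stray edges, which is the first condition. The second follows by varying $J$ in \eqref{eq:glue}.
\end{IEEEproof}

\begin{example}
Let $m=2$ and assume \eqref{eq:size}. The game on $Z$ concerns a single pair. If $c_i<b_i(1)$ for both players, exactly one of them builds this edge, so the equilibria are precisely the nested stars. If both are high-cost, neither builds it, and the equilibrium is unique up to relabeling the nodes.
\end{example}

\begin{remark}
Under \eqref{eq:size}, the utility of $P_i$ in any equilibrium is
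\[
(b_i(1)-c_i)(n-m)+b_i(2)\binom{n-m}{2}
\]
plus its utility in the game on $Z$. The latter lies between $0$ and $b_i(1)\binom m2$.
\end{remark}

\section{Convergence and Stackelberg Play}
\label{sec:conv}

We now turn to the questions on sequential play raised in \cite{MS}. We call the players \emph{fixed} if $m$, $b_i$ and $c_i$ do not depend on $n$. Theorems~\ref{thm:random} and \ref{thm:stack} are proved in Appendix~\ref{app:conv}.

\subsection{Convergence From Almost Every Initial Profile}

\begin{theorem}\label{thm:random}
Fix $m$ medium-cost players, and choose the initial profile uniformly at random. With probability tending to one as $n\to\infty$, the first round ends in nested stars, for every order of play and every way of breaking ties. The dynamics then remain at this equilibrium.
\end{theorem}

\subsection{Initial Profiles That Never Converge}

The exceptional profiles in Theorem~\ref{thm:random} cannot be removed, even by choosing the order of play and the ties favorably.

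\begin{theorem}\label{thm:cycle}
Suppose that $m\ge2$, $n\ge m+4$ and $c_i<b_i(1)$ for all $i$. There is an initial profile from which no run of the best response dynamics reaches a Nash equilibrium.
\end{theorem}
\begin{IEEEproof}
First let $m=2$, so $n\ge6$. For distinct nodes $h,a,z$, let $S(h,a,z)$ be the tree made of the edge $az$ and all edges from $h$ to $N\setminus\{h,z\}$. We claim that if the rival plays $S(h,a,z)$, then the BRs are exactly
\begin{equation}\label{eq:chase}
S(g,z,h),\qquad g\notin\{h,a,z\}.
\end{equation}

The reference graph $D$ consists of $hz$ and all pairs in $N\setminus\{h\}$ except $az$. It is connected, so every BR is connected by Proposition~\ref{prop:known}. A connected graph has loss at least $n-1$, with equality exactly when it is a tree contained in $D$ with no far pairs. The trees \eqref{eq:chase} have this property.

Conversely, in any tree with this property, $h$ is a leaf attached to $z$. Deleting $h$ leaves a tree on at least five nodes in which only the pair $az$ can be at distance more than two. If this tree were not a star, it would contain a path on four nodes and a fifth node attached to that path, giving two such pairs. So it is a star, and its center is neither $a$ nor $z$ because $az\notin D$. This proves the claim.

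Start both players with trees of the form $S(\cdot,\cdot,\cdot)$. By the claim, they keep this form forever. In an equilibrium the layers would be $S(h,a,z)$ and $S(g,z,h)$. But by \eqref{eq:chase}, no BR to $S(g,z,h)$ is centered at $h$.

For $m>2$, give $P_3,\dots,P_m$ nested stars, and use the construction above on the $n-m+2\ge6$ nodes that are not their centers. These centers are isolated in the reference graphs of $P_1$ and $P_2$, who never build edges at them. By parts 1 and 4 of Proposition~\ref{prop:known}, the nested stars remain BRs and never change. The argument for two players now applies.
\end{IEEEproof}

In this run, each new layer of one player takes an edge at the other's center and forces that center to move. Thus the hub-and-spoke form persists, although the locations of the hubs never settle.

\subsection{The Stackelberg Game}

In the Stackelberg game, $P_1,\dots,P_m$ move once each, in this order, observing the earlier moves. Utilities are computed from the final profile. An early mover need not play a BR, because its choice affects its followers. Hubs arise nonetheless.

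\begin{theorem}\label{thm:stack}
Fix the players. There is a constant $B$ such that, for all large $n$, the outcome of every pure subgame perfect equilibrium has the following form. Each layer has exactly one hub, and these hubs are distinct. Each hub is adjacent in its layer to every node that is not a hub, and at most $B$ edges of that layer avoid it.
\end{theorem}

\section{Games With Many Players: A Sharp Threshold}
\label{sec:threshold}

By Lemma~\ref{lem:star}, a BR of $P_i$ has at most $\kappa_i(n-1)$ edges. The players can therefore serve all pairs directly only if $\sum_i\kappa_i\ge n/2$. We show that high-degree nodes are forced below this point, and that for a natural class of players the count is asymptotically exact. The proof is in Appendix~\ref{app:threshold}.

\begin{theorem}\label{thm:threshold}
Let $0<\epsilon<1/2$.
\begin{enumerate}
\item Suppose that $\sum_i\kappa_i\le(1/2-\epsilon)n$. Let $H$ be a layer of a Nash equilibrium, or a layer chosen after the first round of the dynamics. Then $H$ has a node of degree at least $(\epsilon n-\nu)/\kappa$. For every $1\le k\le n$, all but a fraction at most
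\[
\frac1\epsilon\left(\frac{2\kappa^2}{k}+\frac{\kappa+\nu}{n}\right)
\]
of the pairs in the reference graph have a common neighbor among the $k$ nodes of highest degree in $H$.
\item Suppose that $\sum_i\kappa_i\ge(1/2+\epsilon)n$, that $c_i\le b_i(1)-b_i(3)$ for all $i$, and that $n\ge n_0(\epsilon,\kappa)$. Then there is a Nash equilibrium in which every pair of nodes is an edge of exactly one layer, and each $G_i$ has maximum degree at most $2\lceil\kappa_i\rceil$.
\end{enumerate}
\end{theorem}

The condition $c_i\le b_i(1)-b_i(3)$ is equivalent to $\lambda_i\ge1$. It holds for every medium-cost player whose customers accept at most one intermediate stop. For identical players with given $b$ and $c$ satisfying it, equilibria of bounded degree first appear at
\[
m=\big(1+o(1)\big)\,\frac n2\left(1-\frac{b(1)-b(2)}{c}\right).
\]
The first part cannot be strengthened to give a single hub in its whole range, as the next example shows.

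\begin{example}\label{ex:three}
Take $m\ge5$ identical players with $b(1)=1$, $b(2)=0.8$, $b(3)=0$ and $c=0.9$, and let $n=3m$. Then $\kappa=9/7$, $\lambda_i>1$ and $\sum_i\kappa_i=3n/7$. Name the nodes $x_j,y_j,z_j$ for $1\le j\le m$. Let $P_i$ join $x_i$ to all $y_j$, join $y_i$ to all $z_j$, and join $z_i$ to all $x_j$. Its reference graph is the union of three edge-disjoint cliques on $m+1$ nodes, one for each star, and its loss is $n$.

Suppose that some layer has smaller loss. Since $\lambda_i>1$, we may assume that it has no far pairs. It is then connected, and hence a tree. In a tree, a set of nodes that are pairwise within distance two is within distance one of a single node. If each of the three cliques contained such a node of its own, the tree would have at least $3m=n$ edges. So some node is adjacent to all of a clique that does not contain it. At most two of these $m+1$ edges lie in $D$, and the loss is at least $n-1+(\kappa-1)(m-1)\ge n$, a contradiction. The profile is thus an equilibrium in which every layer has three regional centers.
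\end{example}

\section{Summary and Future Work}

Under Assumption~\ref{ass} and condition \eqref{eq:size}, we showed that best responses quickly and permanently give each player its own hub, and we reduced the set of equilibria to that of a game on $m$ nodes. For fixed medium-cost players, convergence holds from almost every initial profile, although it can fail from others. For players with $c_i\le b_i(1)-b_i(3)$, equilibria of bounded degree appear at $\sum_i\kappa_i\approx n/2$.

Several questions remain. (1) We have not optimized the constant in \eqref{eq:size}, and Example~\ref{ex:three} shows that the threshold for a single hub differs in general from that of Theorem~\ref{thm:threshold}. (2) We have not determined the threshold for bounded-degree equilibria when $c_i>b_i(1)-b_i(3)$. (3) An explicit solution of the game with $m$ players on $m$ nodes would turn Theorem~\ref{thm:nash} into a list of all equilibria.

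\appendices

\section{Proofs for Section~\ref{sec:conv}}
\label{app:conv}

\subsection{Proof of Theorem~\ref{thm:random}}

We first record a counting bound, which is also used in Appendix~\ref{app:threshold}.

\begin{lemma}\label{lem:top}
Let $H$ be a BR of $P_i$ and let $1\le k\le n$. At most $(\kappa_i+\nu_i+2\kappa_i^2n/k)(n-1)$ pairs of $D$ have no common neighbor among the $k$ nodes of highest degree in $H$.
\end{lemma}
\begin{IEEEproof}
Such a pair is an edge of $H$, is far, or has a common neighbor of degree at most $2|H|/k$. At most $2|H|^2/k$ paths of length two have a middle node of such degree. By Lemma~\ref{lem:star}, $|H|\le\kappa_i(n-1)$ and $f(H)\le\nu_i(n-1)$.
\end{IEEEproof}

Write $[k]=\{1,\dots,k\}$. Call $D$ \emph{$p$-typical} if it has the following two properties.
\begin{itemize}
\item For all $k\le\log n$, distinct nodes $w_1,\dots,w_k$ and $I\subseteq[k]$, the number of nodes adjacent to $w_j$ exactly for $j\in I$ is within $n^{3/4}$ of $p^{|I|}(1-p)^{k-|I|}n$.
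\item For all $S,S'\subseteq N$, the number of $(x,y)\in S\times S'$ with $xy\in D$ is within $n^{7/4}$ of $p|S||S'|$.
\end{itemize}
By Hoeffding's inequality and a union bound, the random graph $G(n,p)$ is $p$-typical with probability at least $1-e^{-n^{1/3}}$ for large $n$.

\begin{lemma}\label{lem:typical}
Fix a player $P_i$ and a number $p$ such that $1/p$ is a positive integer. For large $n$, every BR to a $p$-typical graph is a spanning star.
\end{lemma}
\begin{IEEEproof}
Suppose that there are counterexamples $(D,H)$ with $n\to\infty$. Lemma~\ref{lem:star} gives
\begin{equation}\label{eq:budget}
L_i(H)\le\big(1+(\kappa_i-1)(1-p)+o(1)\big)n .
\end{equation}
List the nodes as $w_1,w_2,\dots$ in nonincreasing order of degree in $H$. For a uniformly random node $y$, put $U_n=\{j:yw_j\in H\}$ and $V_n=\{j:yw_j\in D\}$. Pass to a subsequence along which the law of $(U_n\cap[k],V_n\cap[k])$ converges for every $k$. The limits are consistent, and define a pair $(U,V)$ of random sets of positive integers. By typicality, $V$ contains each integer independently with probability $p$.

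The sum over $j\le k$ of the prices of the edges at $w_j$ is at most $L_i(H)+\kappa_ik^2$. Divide by $n$, and let first $n$ and then $k$ tend to infinity. This gives
\begin{equation}\label{eq:limit}
\mathbb E|U|+(\kappa_i-1)\,\mathbb E|U\setminus V|\le1+(\kappa_i-1)(1-p).
\end{equation}
In particular, $U$ is almost surely finite. So it almost surely belongs to the family $\mathcal U$ of finite sets that it equals with positive probability.

Any two sets $I,I'\in\mathcal U$, possibly equal, intersect. Otherwise let $\pi,\pi'$ be their probabilities, and take $k$ with $I\cup I'\subseteq[k]$. At least $(\pi-o(1))n$ nodes have $U_n\cap[k]=I$, and likewise for $I'$. By typicality, at least $(p\pi\pi'/2-o(1))n^2$ pairs of $D$ have no common neighbor among $w_1,\dots,w_k$. For large $k$ this contradicts Lemma~\ref{lem:top}.

We now use a standard argument for the measure version of the Erd\H{o}s--Ko--Rado theorem. Assign each positive integer independently and uniformly to one of $1/p$ classes. Each class has the law of $V$, and at most one class contains a member of $\mathcal U$. Hence $V$ contains a member of $\mathcal U$ with probability at most $p$, and so $\mathbb E|U\setminus V|\ge1-p$. By \eqref{eq:limit}, $\mathbb E|U|\le1$. Since the members of $\mathcal U$ are nonempty and intersect, $\mathcal U$ consists of one singleton $\{j\}$.

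Thus $h=w_j$ has degree $(1-o(1))n$, and $(1-p-o(1))n$ of its edges lie in $F$. By \eqref{eq:budget}, only $o(n)$ edges avoid $h$, and $f(H)=o(n)$. Another node not adjacent to $h$ would have $o(n)$ nodes within distance two, and so would lie in $(p-o(1))n$ far pairs. Hence $H$ contains the spanning star at $h$. Any further edge only increases the loss, so $H$ is this star, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
For a set of $s<m$ players, the complement of the union of their initial layers has the law of $G(n,2^{-s})$. By a union bound, with probability tending to one each of these graphs is $2^{-s}$-typical after the deletion of any set of fewer than $m$ nodes. Assume that this event holds.

Suppose that the first $j-1$ movers have built nested stars. Their centers are isolated in the reference graph of the $j$th mover, and hence in its BR. On the other nodes, its reference graph is the complement of the union of the initial layers of the last $m-j$ movers. By Lemma~\ref{lem:typical}, it builds a star spanning these nodes. By induction the round ends in nested stars, which form an equilibrium by Proposition~\ref{prop:known}.
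\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:stack}}

\begin{IEEEproof}
We prove the following claim by downward induction on $k$. After any history in which the first $k-1$ layers have $O(n)$ edges, each $P_j$ with $j\ge k$ builds a layer that differs from a spanning star in $O(1)$ edges, and shares $O(1)$ edges with the other $m-1$ final layers. The constants in the conclusion, and the required size of $n$, depend only on the players and on the constant in the hypothesis. The claim is vacuous for $k=m+1$.

Let $W$ be the union of the first $k-1$ layers. When $P_k$ chooses $H$, its utility is $b_k(2)|D|-\gamma_kL_k(H)$, computed after its followers have responded. We always have $|D|\le\binom n2-|W|$. If $|H|=O(n)$, the induction hypothesis gives
\begin{equation}\label{eq:market}
|D|=\binom n2-|W|-(m-k)n+O(1).
\end{equation}

Consider the spanning star centered at a node of minimum degree in $W$. It shares $O(1)$ edges with $W$ and, by induction, with the followers. So its loss is $n+O(1)$, and it earns $b_k(2)\big(\binom n2-|W|\big)-O(n)$. The equilibrium choice $H$ earns at least as much, which forces $|H|\le L_k(H)=O(n)$. Now \eqref{eq:market} applies to both choices, and a second comparison gives $L_k(H)\le n+O(1)$.

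At most $|F|+f(H)=O(n)$ pairs are at distance more than two in $H$. By Lemma~\ref{lem:graph}, $H$ has a node of degree $n-O(1)$, so it differs from a spanning star in $O(1)$ edges. Moreover,
\begin{equation}\label{eq:slack}
(\kappa_k-1)|H\cap F|+\lambda_kf(H)\le L_k(H)-|H|=O(1).
\end{equation}
This proves the claim.

Apply it with $k=1$. The hubs are distinct, since the layers share $O(1)$ edges. A node $x$ that is not a hub has degree $O(1)$ in every layer. If $x$ were not adjacent to the hub of $G_j$, it would lie in $n-O(1)$ far pairs for $P_j$, contradicting \eqref{eq:slack} for that player.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

For the second part we need graphs with almost $\kappa_in$ edges that are best responses to themselves. The next two lemmas provide them. Call a graph or multigraph \emph{$\rho$-sparse} if every set $S$ of nodes spans at most $\rho|S|$ edges.

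\begin{lemma}\label{lem:self}
Suppose that $\lambda_i\ge1$. Let $q$ be a positive integer, and let $\rho\ge1$ satisfy $\rho(1+2/q)\le\kappa_i$. Then every $\rho$-sparse graph $D$ of girth more than $4q$ is a BR of $P_i$ to itself.
\end{lemma}
\begin{IEEEproof}
Since $\lambda_i\ge1$, adding a far pair as an edge never increases the loss. So some BR $H$ has no far pairs. Put $E^+=H\setminus D$ and $E^-=D\setminus H$. Then
\[
L_i(H)=L_i(D)-|E^-|+\kappa_i|E^+|,
\]
and it suffices to prove $|E^-|\le\kappa_i|E^+|$.

For each $e\in E^-$, fix a triangle made of $e$ and two edges of $H$. As $D$ has no triangles, it contains one or two edges of $E^+$. Call it \emph{single} or \emph{double} accordingly. Call a nonempty set of these triangles \emph{even} if it covers each edge of $E^+$ an even number of times. The sum modulo two of an even set of $s$ triangles is a subgraph of $D$ with even degrees and at most $2s$ edges. It is nonempty, because each edge of $E^-$ lies in only one of the chosen triangles. So it contains a cycle, and every even set has more than $2q$ triangles.

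Form a graph $\Gamma$ with vertex set $E^+$, joining two vertices when they lie in a common double triangle. Each triangle belongs to the component of $\Gamma$ containing its edges from $E^+$. We show that a component with $a$ vertices has at most $\kappa_ia$ triangles.

If $a<2q$, it has at most $a$ triangles. Otherwise, linear dependence over $\mathbb F_2$ would give an even set of size at most $a+1\le2q$.

Now let $a\ge2q$. The $a$ edges of $E^+$ in the component form a connected graph on at most $a+1$ nodes. These nodes span the $E^-$-edge of every double triangle in the component, so there are at most $\rho(a+1)$ double triangles. Next, take two distinct single triangles whose $E^+$-edges are at distance $d\ge0$ in $\Gamma$. Together with the $d$ double triangles along a shortest path, they form an even set. Hence $d\ge2q-1$. The balls of radius $q-1$ around the $E^+$-edges of the single triangles are therefore disjoint, and each has at least $q$ vertices. So there are at most $a/q$ single triangles. The total is at most
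\[
\rho(a+1)+a/q\le\rho(1+2/q)a\le\kappa_ia .
\]
Summing over the components completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:exist}
Let $q\ge3$ be an integer, and let $\rho\ge1$ be a multiple of $1/q$. There is a finite $\rho$-sparse graph with girth more than $4q$, maximum degree at most $2\lceil\rho\rceil$, and exactly $\rho$ times as many edges as nodes.
\end{lemma}
\begin{IEEEproof}
Take a cycle on nodes $1,\dots,q$, and add $\lfloor j(\rho-1)\rfloor-\lfloor(j-1)(\rho-1)\rfloor$ loops at node $j$. This multigraph has $\rho q$ edges and maximum degree at most $2\lceil\rho\rceil$. An arc of $s<q$ consecutive nodes spans $s-1$ cycle edges and fewer than $(\rho-1)s+1$ loops, so the multigraph is $\rho$-sparse.

We pass to a cover of large girth in the standard way. Since free groups are residually finite, there is a finite group with elements $g_e$, one for each edge $e$, such that no nonempty reduced word of length at most $4q$ in the $g_e$ equals the identity. Orient each edge $e=uv$, and join $(u,x)$ to $(v,xg_e)$ for every group element $x$. The resulting graph has girth more than $4q$, and has the same degrees and the same ratio of edges to nodes.

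Suppose that a set $S$ contains $n_u$ nodes with first coordinate $u$. It spans at most $\sum_{e=uv}\min\{n_u,n_v\}$ edges. This is the sum over $k\ge1$ of the number of edges spanned by $\{u:n_u\ge k\}$ in the multigraph, which is at most $\rho|S|$.
\end{IEEEproof}

To combine these graphs into a profile, we use the following case of a packing theorem of Kim, K\"uhn, Osthus and Tyomkyn.

\begin{proposition}[{\cite[Theorem 1.2]{KKOT}}]\label{prop:pack}
Let $\Delta\ge1$ and $0<\beta<1/2$, and let $n$ be sufficiently large. Suppose that $H_1,\dots,H_s$ are $n$-node graphs of maximum degree at most $\Delta$, with
\[
(1-2\beta)\binom n2\le\sum_j|H_j|\le(1-\beta)\binom n2 .
\]
Then the complete graph on $n$ nodes contains edge-disjoint copies of $H_1,\dots,H_s$ such that the uncovered edges form a graph of maximum degree at most $4\beta n$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}]
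In the first part, every rival layer is a BR to some graph. By Lemma~\ref{lem:star},
\[
|D|\ge\binom n2-(n-1)\sum_j\kappa_j\ge\epsilon n(n-1).
\]
Lemma~\ref{lem:top} now gives the stated fraction. If $H$ has maximum degree $\Delta$, then at most $\frac12\sum_x\deg_H(x)^2\le\Delta|H|$ pairs are within distance two. Hence
\[
\epsilon n(n-1)\le\Delta|H|+f(H)\le(\Delta\kappa+\nu)(n-1),
\]
which gives the degree bound.

For the second part, put $q=\lceil8/\epsilon\rceil$ and $\beta=\epsilon/(10\kappa)$. There are at least $n/(2\kappa)$ players. Set aside $\lfloor\epsilon n/(2\kappa)\rfloor$ of them, so that the others have $\sum\kappa_i\ge(1+\epsilon)n/2$. For each of the others, let $\rho_i$ be the largest multiple of $1/q$ with $\rho_i(1+2/q)\le\kappa_i$. Then $\rho_i\ge(1-3/q)\kappa_i$.

If $\rho_i<1$, let $H_i$ be a path on $n$ nodes. Otherwise, let $H_i$ consist of as many disjoint copies of the graph of Lemma~\ref{lem:exist}, with $\rho=\rho_i$, as fit on $n$ nodes. At most $\kappa q$ values of $\rho_i$ occur, so for large $n$ we have $|H_i|\ge(1-4/q)\kappa_in$ for all these players. By Lemma~\ref{lem:self} and Proposition~\ref{prop:known}, every subgraph of $H_i$ is a BR of $P_i$ to itself. Also,
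\[
\sum_i|H_i|\ge(1-\epsilon/2)(1+\epsilon)\frac{n^2}{2}\ge\binom n2 .
\]

Delete edges until the total is $\lfloor(1-\beta)\binom n2\rfloor$, apply Proposition~\ref{prop:pack}, and give each of these players the copy of its graph. By Vizing's theorem, the uncovered edges split into at most $4\beta n+1$ matchings. For large $n$, we can give these to distinct players among those set aside. Any remaining players receive the empty graph.

The layers now partition the complete graph, so each player's reference graph is its own layer. Each layer is a BR to itself, the matchings because they are forests. The profile is therefore a Nash equilibrium with the stated degrees.
\end{IEEEproof}

\end{document}
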